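# Market Making with a Shaded Order Book: Optimal Regret When Takers Do Not Post Their Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Access to a limit order book lowers the regret of sequential market making from $\widetilde\Theta(T^{2/3})$ to $\widetilde\Theta(\sqrt T)$ [MRS26]. This result assumes that a taker who declines the maker's quote posts her exact valuation, although such an order leaves her no surplus. We ask what the book is worth when takers *shade* their orders in unknown, heterogeneous and noisy ways.

Suppose that posted prices lie within average rank distance $\sigma$ of $k$ unknown increasing functions of the valuation, and that inventory is limited to $\alpha$ units. We prove that the minimax regret is, up to logarithmic factors,
$$\min\left\{T^{2/3},\ k^{2/3}\sqrt T+(k\sigma)^{1/3}T^{2/3}\right\}+\frac T\alpha .$$
One polynomial-time algorithm attains this bound without knowing $k$ or $\sigma$, and without regularity assumptions. In particular, the $\sqrt T$ rate survives any fixed number of hidden taker types, each following its own arbitrary strictly increasing rule. We also consider posted prices that react to the quotes, as in spoofing. There, regret $R\in[\sqrt T,T^{2/3}]$ on truthful books forces regret $\Omega(T/\sqrt R)$ on manipulated ones, and this trade-off is attainable up to logarithmic factors.

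## 1 Introduction

A market maker learns about her counterparties from the trades they accept and from the orders they leave in the book. Maran, Restelli and Stradi [MRS26] quantified both sources for a maker who must keep her inventory small. Trades alone give regret $\widetilde\Theta(T^{2/3})$. If every taker who does not trade reveals her valuation, the regret is $\widetilde\Theta(\sqrt T)$.

A buyer who leaves a limit order, however, has every reason to post less than her valuation. Models of order submission predict prices that are monotone in the valuation [HMS04] and depend on traits such as patience [FKK05]. The maker sees neither the trait nor the rule. A posted price of $0.4$ therefore does not tell her whether the buyer would have accepted an ask of $0.5$. Existing order-book algorithms rely on exactly this inference.

### 1.1 The Model

In each round $t\in[T]$, a seller and a buyer arrive with valuations $V_t^{\rm sell}\in(0,1]$ and $V_t^{\rm buy}\in[0,1)$, and with *posted prices* $Z_t^{\rm sell},Z_t^{\rm buy}\in\mathbb R$. These quadruples are i.i.d. with an arbitrary unknown law. The maker quotes a bid $B_t$ and an ask $A_t$. Purchases, sales, reward and inventory are
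$$X_t=\mathbb I(V_t^{\rm sell}\le B_t),\quad Y_t=\mathbb I(V_t^{\rm buy}\ge A_t),\quad r_t=A_tY_t-B_tX_t,\quad I_t=\sum_{\tau\le t}(X_\tau-Y_\tau).$$
She observes $X_t$ and $Y_t$. She also observes $Z_t^{\rm sell}$ if $X_t=0$, and $Z_t^{\rm buy}$ if $Y_t=0$.

Both feedback models of [MRS26] are special cases. Their limit order book (LOB) feedback is the *truthful* case $Z=V$, and their two-bit feedback is the case of constant $Z$.

> **Research Question:** How much of the value of the order book survives when the relation between posted prices and valuations is unknown?

### 1.2 Related Work

**Market making.** Cesa-Bianchi et al. [CCC+25] study regret when only trades are observed. Order-book feedback was introduced in [MR26], sharpened in [VSM26], and combined with inventory constraints in [MRS26]. These three papers assume truthful posting. For shaded books, the best earlier guarantee we know is $\widetilde O(T^{2/3})$, obtained by discarding the book. From [MRS26] we take the benchmark, its discretization, the randomized deactivation of one side, and the $\Omega(T/\alpha)$ lower bound. Enforcing a hard limit by a threshold is standard in two-sided queues [YY24].

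**Pricing and threshold queries.** The $T^{2/3}$ rate for posted prices is due to Kleinberg and Leighton [KL03], whose hidden-price construction underlies our lower bounds. Estimating a c.d.f. from threshold queries takes $\widetilde\Theta(\varepsilon^{-3})$ samples in the worst case [MN21, PSTW23]. Dai, Lin and Slivkins [DLS26] reach full-feedback rates in pricing through a different relaxation, which allows two choices per round.

**Side information.** Our observations have the form of current status data with a mark [MW08], with adaptively chosen thresholds. Structural econometrics recovers valuations from shaded bids through an equilibrium condition [GPV00], whereas we assume none. Our variance reduction is related to control variates in bandits [VH21] and to multilevel Monte Carlo [Gil08]. Section 7 is in the spirit of Lattimore's Pareto regret frontier [Lat15].

### 1.3 Technical Challenges

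**On calibration.** The maker never sees a valuation next to a posted price. She can learn their relation only by moving her quotes, and she must do so among quotes that are already nearly optimal.

**On heterogeneity.** With one shading rule, the largest price posted by rejected buyers locates the image of the ask. With several rules, the corresponding edge for one type is buried among the orders of the others.

**On the lower bound.** Under a fixed instance with $k$ exact rules, a small change in demand can leave a visible trace in the book. The change must be hidden in the uncertainty about the rules. This requires comparing two mixtures under adaptive sampling.

### 1.4 Overview of the Results

Section 3 defines the *dispersion* $\sigma_k$, the mean rank distance from a posted price to the nearest of $k$ increasing curves. Let
$$\Psi(k,\sigma):=\min\left\{T^{2/3},\ k^{2/3}\sqrt T+(k\sigma)^{1/3}T^{2/3}\right\}.$$

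**Main results of Sections 4 and 5.** We first estimate trade probabilities uniformly to accuracy $\varepsilon$ with $\widetilde O(k^{4/3}\varepsilon^{-2}+k\sigma_k\varepsilon^{-3})$ queries. This leads to the following guarantee.

**Theorem** (Informal version of Theorem 5.3). *One efficient algorithm always respects the inventory constraints and, with high probability, has regret $\widetilde O(\min_k\Psi(k,\sigma_k))+2T/\alpha$.*

For $\alpha\ge\sqrt T$, this gives the following rates.

| Posted prices | Regret, up to logarithms |
|---|---|
| truthful | $\sqrt T$, as in [MRS26] |
| uninformative | $T^{2/3}$, as in [MRS26] |
| one unknown strictly increasing rule | $\sqrt T$ |
| $k$ such rules, with hidden types | $\min\{k^{2/3}\sqrt T,\,T^{2/3}\}$ |
| one such rule, ignored by a fraction $\rho$ of takers | $\sqrt T+\rho^{1/3}T^{2/3}$ |

**Main results of Section 6.**

**Theorem** (Informal version of Theorem 6.4). *The upper bound is optimal in $T,k,\sigma$ and $\alpha$, up to logarithmic factors.*

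Heterogeneity thus costs a factor $k^{2/3}$, more than the $\sqrt k$ familiar from bandits. In the worst case, the book loses its value at about $T^{1/4}$ types.

**Main results of Section 7.**

**Theorem** (Informal version of Theorems 7.1 and 7.2). *Let $\alpha\ge\sqrt T$ and $R\in[\sqrt T,T^{2/3}]$. Up to logarithmic factors, the best regret on manipulated books that is compatible with regret $R$ on truthful books is $T/\sqrt R$.*

## 2 Techniques and Proofs at a Glance

**Estimation.** We split the probability that a buyer rejects an ask according to where her posted price falls. Over a short block of asks, most of this probability barely changes. Only a *window* of posted prices, used by buyers whose valuations lie in the block, reacts to the ask. We estimate the insensitive part with a few measurements shared by the whole block, and recurse on the window. Smaller blocks are more numerous, but their windows have less mass and hence less variance.

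Suppose the current window has mass $p$. We look for $k$ intervals that halve it while missing at most $\kappa\varepsilon$ of the reacting mass. Finding them costs about $kp/(\kappa\varepsilon)^2$ queries. Tracking the missed mass by bisection costs about $\kappa p/\varepsilon^2$. These costs balance at $\kappa=k^{1/3}$. Under $k$ exact rules, the windows of disjoint blocks need total mass only about $k$, which gives $k^{4/3}/\varepsilon^2$ queries.

Every step is checked against data. A wrong guess of $k$ can therefore slow the estimator but cannot invalidate it, and we can run all guesses in parallel.

**Lower bound.** We arrange the candidate asks in groups of about $k^{1/3}$. Each type has one random valuation in each group. An ask becomes optimal when the types lean slightly towards it. Each type contributes only $O(1/k)$ to the divergence between the biased and unbiased mixtures.

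## 3 Preliminaries

### 3.1 The Inventory Constraints and the Performance Metric

Quotes satisfy $0\le B_t<A_t\le1$. We also allow the *forced quotes* $(0,0)$ and $(1,1)$, which respectively sell and buy exactly one unit. They are used for the final liquidation in [MRS26, Section 7], and we use them at the inventory limit as well. For an integer $\alpha\ge1$, an algorithm is *$\alpha$-feasible* if, almost surely, $|I_t|\le\alpha$ for all $t$ and $I_T=0$.

Let $F(b)=\mathbb P(V^{\rm sell}\le b)$ and $S(a)=\mathbb P(V^{\rm buy}\ge a)$. We use the stronger of the two benchmarks of [MRS26]:
$$J(b,a):=(a-b)\min\{F(b),S(a)\},\qquad J^*:=\sup_{b,a}J(b,a),\qquad R_T:=TJ^*-\sum_{t=1}^Tr_t .$$

### 3.2 The Dispersion of a Book

Fix one side of the market, with pair $(V,Z)$. Ties between posted prices are broken by an independent uniform variable $\zeta\in[0,1]$, which the maker can draw herself. The *rank* of a posted price $z$ is
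$$U=\mathbb P(Z<z)+\zeta\,\mathbb P(Z=z).$$
The rank of $Z$ is uniform on $[0,1]$. The maker does not know ranks, but she can almost surely compare them. For a nondecreasing $\beta:\mathbb R\to[0,1]$, write $\beta^-$ and $\beta^+$ for its left and right limits.

**Definition 3.1** (Dispersion). Given nondecreasing $\beta_1,\dots,\beta_k:\mathbb R\to[0,1]$, let
$$\Delta:=\min_{j\le k}\operatorname{dist}\big(U,[\beta_j^-(V),\beta_j^+(V)]\big).$$
The dispersion of the side is the infimum of $\mathbb E[\Delta]$ over these functions. We denote by $\sigma_k$ the larger dispersion of the two sides.

The dispersion is nonincreasing in $k$. It is unchanged by the reflection $(V,Z)\mapsto(1-V,-Z)$.

**Proposition 3.2.** *Let $\phi_1,\dots,\phi_k$ be strictly increasing, and let $\theta\in[k]$ be a hidden type, arbitrarily correlated with $V$. The following hold for the dispersion of each side.*

1. *Always, $\sigma_k\le1/(4k)$.*
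2. *If $Z=\phi_\theta(V)$, then $\sigma_k=0$.*
3. *If $Z=\phi_\theta(V)$ with probability at least $1-\rho$, then $\sigma_{2k}\le\rho/(2k)$.*
4. *If $Z$ has density at most $M$, then $\sigma_k\le M\,\mathbb E|Z-\phi_\theta(V)|$.*

*Proof.* The constants $\beta_j=(2j-1)/(2k)$ give $\Delta\le1/(2k)$ and $\mathbb E[\Delta]=1/(4k)$. This proves (1).

Next take $\beta_j(v)=\mathbb P(Z\le\phi_j(v))$. Strict monotonicity gives $\beta_j^-(v)\le\mathbb P(Z<\phi_j(v))$, so $\Delta=0$ whenever $Z=\phi_\theta(V)$. This proves (2), and combining the two families proves (3). Under (4), the second family gives $|U-\beta_\theta(V)|\le M|Z-\phi_\theta(V)|$. ∎

We use the Hoeffding, Azuma and Pinsker inequalities. We also use the following form of Bernstein's inequality [BLM13]. If $\widehat p$ is the mean of $m$ independent Bernoulli$(p)$ variables, then, with probability at least $1-2e^{-x}$,
$$|\widehat p-p|\le\sqrt{2px/m}+2x/(3m).\tag{1}$$

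## 4 Estimating the CDFs from a Shaded Book

This section treats one side of the market. A *query* at price $a$ draws a fresh pair $(V,Z)$. It returns $Z$ if $V<a$, and otherwise reports a trade. Sellers fit this description after reflection.

Given a finite set $\mathcal P\subset[0,1]$, an accuracy $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, we estimate $G(a):=\mathbb P(V<a)$ on $\mathcal P$ using queries in $\mathcal P$ only.

### 4.1 Our Algorithm

Let $n$ be the least power of two with $n\ge1/\varepsilon$. For a sufficiently large absolute constant $c_0$, set
$$L=\Big\lceil c_0\log\frac{2|\mathcal P|}{\varepsilon\delta}\Big\rceil,\qquad\eta=\frac{\varepsilon}{6L},\qquad\kappa=\lceil k^{1/3}\rceil,\qquad m_w=\Big\lceil\frac{8L^2w}{n\eta^2}\Big\rceil .$$
Repeatedly halving the ordered set $\mathcal P$ gives a binary tree of *blocks*, with at most $L$ depths. We write $\underline a$ and $\overline a$ for the smallest and largest prices of a block $P$.

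For a set $D$ of posted prices, define
$$G_D(a):=\mathbb P(V<a,\ Z\in D),\qquad\mu_P(D):=G_D(\overline a)-G_D(\underline a).$$
Each $G_D$ is nondecreasing. Hats denote empirical frequencies computed from the queries of the current call.

**Algorithm 1** (Estimator with parameter $k$). Query $\max\mathcal P$ exactly $n-1$ times. The returned prices, with ties broken as above, cut the line into at most $n$ *bins*. Return $\mathrm{Peel}(\mathcal P,\text{all bins},n)$.

$\mathrm{Peel}(P,W,w)$ estimates $G_W$ on $P$, where $W$ is a set of at most $w$ bins.

1. If $W=\emptyset$, return zero.
2. Query each of $\underline a$ and $\overline a$ exactly $\kappa m_w$ times.
3. Call $W'\subseteq W$ a *candidate* if it has at most $w/2$ bins and is the intersection of $W$ with a union of at most $k$ intervals of bins. Choose a candidate minimizing $\widehat\mu_P(W\setminus W')$.
4. If $|P|=1$ or this minimum is at most $3\kappa\eta$, return $\mathrm{Bisect}(P,W\setminus W',w)+\mathrm{Peel}(P,W',w/2)$.
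5. Otherwise *split*: run $\mathrm{Peel}(\cdot,W,w)$ on both halves of $P$.

$\mathrm{Bisect}(P,D,w)$ estimates $G_D$ on $P$.

1. Query each of $\underline a$ and $\overline a$ exactly $m_w$ times.
2. If $|P|=1$ or $\widehat\mu_P(D)\le3\eta$, return the constant $\widehat G_D(\underline a)$.
3. Otherwise run $\mathrm{Bisect}(\cdot,D,w)$ on both halves of $P$.

The recursion always ends, because the only candidate at $w=1$ is empty. The best candidate can be found in polynomial time by dynamic programming: scan the bins, recording the numbers of intervals opened and bins kept.

### 4.2 Theoretical Guarantees of Algorithm 1

#### 4.2.1 The Good Event

The algorithm uses posted prices only through comparisons, so we identify them with their ranks.

**Definition 4.1** (Good event). The good event consists of four conditions.

- (E1) Every bin $D$ satisfies $G_D(\max\mathcal P)\le L/n$.
- (E2) Every rank interval of length $x$ meets at most $L(nx+3)$ bins.
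- (E3) In every call of Bisect, both estimates of $G_D$ have error at most $\eta$.
- (E4) In every call of Peel, $|\widehat\mu_P(W\setminus W')-\mu_P(W\setminus W')|\le2\kappa\eta$ for every candidate $W'$.

**Proposition 4.2.** *The good event has probability at least $1-\delta/L$.*

*Proof.* The measure $D\mapsto G_D(\max\mathcal P)$ has no atoms on the rank axis. Divide that axis into consecutive intervals of measure $L/(2n)$, with a possible smaller remainder. Each full interval contains a cut except with probability $e^{-L/4}$. A bin violating (E1) would contain a full interval in its interior. Hence (E1) fails with probability at most $2ne^{-L/4}$.

Next divide the rank axis into $n$ intervals of equal length. The number of cuts in each is binomial with mean at most one, so it exceeds $L$ with probability at most $6e^{-L}$. An interval of length $x$ meets at most $nx+2$ of them. Hence (E2) fails with probability at most $6ne^{-L}$.

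Condition on bins satisfying (E1). Every frequency estimated in a call with parameter $w$ then has mean at most $wL/n$. Since $n\eta\le1$, inequality (1) with $x=L$ gives error at most $\eta$ for a batch of Bisect.

For a batch of Peel, put $s=\min\{k,w\}$. The number of candidates is at most $\min\{(n+1)^{2k},2^w\}\le(n+1)^{2s}$. With $x=sL$, inequality (1) bounds each error by
$$\sqrt{\frac{2(wL/n)\,kL}{\kappa m_w}}+\frac{2wL}{3m_w}\le\frac\eta2\sqrt{\frac k\kappa}+\frac\eta2\le\kappa\eta .$$
Conditionally on the past, any batch therefore fails with probability at most $2(n+1)^2e^{-L}$.

Each pair $(P,w)$ occurs at most once in each procedure, so there are at most $8|\mathcal P|L$ batches. A union bound finishes the proof when $c_0$ is large enough. ∎

#### 4.2.2 Accuracy and Number of Queries

**Proposition 4.3.** *On the good event, the output has error at most $\varepsilon$ on $\mathcal P$, whatever the law of $(V,Z)$.*

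*Proof.* When Bisect stops on a block, (E3) gives $\mu_P(D)\le5\eta$. Its error on that block is thus at most $6\eta$.

The output at a price $a$ is a sum of at most $1+\log_2n\le L$ outputs of Bisect. Their sets $D$ partition the bins, so the true values $G_D(a)$ sum to $G(a)$. The total error is at most $6L\eta=\varepsilon$. ∎

To count queries, fix curves $\beta_1,\dots,\beta_k$ with $\mathbb E[\Delta]\le\sigma_k+\varepsilon$. For a block $P$, let
$$\lambda_P:=\sum_{j\le k}\big(\beta_j^-(\overline a)-\beta_j^-(\underline a)\big),\qquad e_P:=\mathbb E\big[\Delta\,\mathbb I(\underline a\le V<\overline a)\big].$$
Blocks of the same depth have disjoint ranges $[\underline a,\overline a)$. Summing over any one depth gives
$$\sum_P\lambda_P\le k,\qquad\sum_Pe_P\le\sigma_k+\varepsilon .\tag{2}$$

**Lemma 4.4.** *On the good event, if $\mathrm{Peel}(P,W,w)$ splits, then*
$$\mathbb P(\underline a\le V<\overline a)>\kappa\eta\qquad\text{and}\qquad w<2L\Big(n\lambda_P+\frac{2kn\,e_P}{\kappa\eta}+3k\Big).$$

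*Proof.* By (E4), a split implies $\mu_P(W\setminus W')>\kappa\eta$ for every candidate $W'$. Taking $W'=\emptyset$ proves the first claim.

For the second, let $\Delta_P=e_P/(\kappa\eta)$. Let $W'$ consist of the bins of $W$ that meet one of the intervals
$$\big[\beta_j^-(\underline a)-\Delta_P,\ \beta_j^-(\overline a)+\Delta_P\big],\qquad j\le k .$$
If $\underline a\le V<\overline a$, then $[\beta_j^-(V),\beta_j^+(V)]\subseteq[\beta_j^-(\underline a),\beta_j^-(\overline a)]$. Such a taker can post in $W\setminus W'$ only if $\Delta>\Delta_P$. Markov's inequality gives $\mu_P(W\setminus W')\le\kappa\eta$; this mass is zero if $e_P=0$.

So $W'$ is not a candidate, which means that it has more than $w/2$ bins. By (E2), it has at most $L(n\lambda_P+2kn\Delta_P+3k)$ bins. ∎

**Proposition 4.5.** *On the good event, Algorithm 1 makes $O\big(L^8(k^{4/3}\varepsilon^{-2}+k\sigma_k\varepsilon^{-3})\big)$ queries.*

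*Proof.* When Peel hands a set $D$ to Bisect, (E4) gives $\mu_P(D)\le5\kappa\eta$. By (E3), Bisect divides a block only if its true increment exceeds $\eta$. It therefore divides at most $5\kappa$ blocks per depth, and makes at most $1+10\kappa L$ calls.

One call of Peel, including its bisection but excluding further calls of Peel, thus costs
$$O(\kappa Lm_w)=O(\kappa L^5w/\varepsilon).$$
Successive calls on the same block halve $w$, so their costs form a geometric series. The root is entered with $w=n$. Every other visited block is entered with the value $w_P$ at which its parent $P$ split. The total cost is
$$O\Big(\frac{\kappa L^5}{\varepsilon}\Big)\Big(n+\sum_{P\text{ splits}}w_P\Big).\tag{3}$$

By Lemma 4.4, at most $1/(\kappa\eta)$ blocks split at each depth. The same lemma and (2) bound the sum of their $w_P$ by
$$2L\Big(nk+\frac{2kn(\sigma_k+\varepsilon)}{\kappa\eta}+\frac{3k}{\kappa\eta}\Big)=O\Big(L^2\Big(\frac k\varepsilon+\frac{k\sigma_k}{\kappa\varepsilon^2}\Big)\Big).$$
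Sum over the at most $L$ depths, substitute in (3), and use $\kappa\le2k^{1/3}$. ∎

The *adaptive estimator* runs independent copies of Algorithm 1 for $k=1,2,4,\dots,n$. It serves their queries in rotation and returns the first output produced.

**Theorem 4.6.** *With probability at least $1-\delta$, the adaptive estimator has error at most $\varepsilon$ on $\mathcal P$ and makes $O(L^9Q(\varepsilon))$ queries, where*
$$Q(\varepsilon):=\min_{k\ge1}\big(k^{4/3}\varepsilon^{-2}+k\sigma_k\varepsilon^{-3}\big).$$

*Proof.* There are at most $L$ copies, so all their good events hold with probability at least $1-\delta$. The first output is then accurate by Proposition 4.3.

For $k\le n$, apply Proposition 4.5 to the least power of two $k'\ge k$, which satisfies $k'<2k$ and $\sigma_{k'}\le\sigma_k$. For $k>n$, we have $k^{4/3}\varepsilon^{-2}\ge\varepsilon^{-3}$, so the copy with parameter one is already fast enough. ∎

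## 5 Shaded LOB Access

We now use the estimator inside phased elimination [EMM06]. It queries only prices that we supply, so exploration can be confined to nearly optimal pairs.

### 5.1 Our Algorithm

Use the uniform grid of mesh $1/\lceil\sqrt T\rceil$, and let $J^\circ$ be the largest value of $J$ over grid pairs $b<a$. Rounding bids up and asks down gives $J^\circ\ge J^*-2/\sqrt T$ [MRS26, Proposition 4.3].

The algorithm keeps a set of *active* pairs, initially all grid pairs $b<a$. It also keeps intervals $[F^{\rm low}(b),F^{\rm up}(b)]$ and $[S^{\rm low}(a),S^{\rm up}(a)]$, initially $[0,1]$. For an active pair, define
$$q=\min\{F^{\rm up}(b),S^{\rm up}(a)\},\qquad J^{\rm up}=(a-b)q,$$
$$x=\min\{1,q/F^{\rm low}(b)\},\qquad y=\min\{1,q/S^{\rm low}(a)\},$$
where a ratio with zero denominator is $+\infty$. To *play* the pair is to bid $b$ with probability $x$ and $0$ otherwise, and independently to ask $a$ with probability $y$ and $1$ otherwise.

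**Algorithm 2** (Shaded-Book Market Maker). In phase $\ell=0,1,\dots$, set $\varepsilon_\ell=2^{-\ell}$ and proceed as follows.

1. Discard every active pair whose $J^{\rm up}$ is more than $\varepsilon_\ell$ below the largest active $J^{\rm up}$.
2. For each bid $b$ in an active pair, let $x(b)$ be the largest $x$ among its active pairs. For $j=0,\dots,\ell$, run the adaptive estimator on $\{b:2^{-j-1}<x(b)\le2^{-j}\}$, if nonempty, with accuracy $2^{j-2}\varepsilon_\ell$ and failure probability $\delta/(4T)$. Serve a query at $b$ by playing a pair attaining $x(b)$ until the coin selects $b$.
3. Treat the asks in the same way, using $y$.
4. Intersect the interval of each estimated price with its new confidence interval. Skip any update that would make an interval empty.

Rounds played in these phases are *ordinary*. Let $H=\min\{\alpha,\lceil\sqrt T\rceil\}$. Whenever the inventory reaches $\pm H$, pause for one forced quote towards zero. In the last $H$ rounds, use forced quotes until the inventory is zero, and then quote $(0,1)$.

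The algorithm is $\alpha$-feasible by construction. Every pair has $x=1$ or $y=1$, so phase $\ell$ makes at least $2^\ell$ queries. Hence there are $O(\log T)$ phases, and the running time is polynomial.

### 5.2 Theoretical Guarantees of Algorithm 2

The coins are independent of the takers, so each query receives a fresh sample. With probability at least $1-\delta/2$, both of the following hold:

- every estimator call satisfies Theorem 4.6;
- every query in group $j$ is served within $\lceil2^{j+1}\log(4T/\delta)\rceil$ ordinary rounds.

Call this event $\mathcal E$. Write $\mathbb E_t$ for expectation given the history before round $t$.

**Lemma 5.1.** *On $\mathcal E$, phase $\ell$ has $\widetilde O(Q(\varepsilon_\ell))$ ordinary rounds. Each of them satisfies, with $e_t=\varepsilon_\ell$,*
$$\mathbb E_t[r_t]\ge J^\circ-4e_t,\qquad\big|\mathbb E_t[X_t-Y_t]\big|\le2e_t.\tag{4}$$

*Proof.* The bound on the length follows by summing over groups, since $Q(2^{j-2}\varepsilon_\ell)\le64\cdot4^{-j}Q(\varepsilon_\ell)$.

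On $\mathcal E$, all intervals contain the true values. We claim that, at the start of phase $\ell$, every active pair satisfies
$$x\,\big(F^{\rm up}(b)-F^{\rm low}(b)\big)\le\varepsilon_\ell,\qquad y\,\big(S^{\rm up}(a)-S^{\rm low}(a)\big)\le\varepsilon_\ell.\tag{5}$$
This holds for $\ell=0$. Intervals only shrink, so $x$ and $y$ never increase. A bid in group $j$ has $x\le2^{-j}$ and ends the phase with width at most $2^{j-1}\varepsilon_\ell$. A bid in no group has $x\le\varepsilon_\ell/2$. Asks are symmetric, so (5) follows by induction.

By the definition of $x$, some $f\in[F^{\rm low}(b),F^{\rm up}(b)]$ satisfies $xf=q$. The same holds for asks. Thus (5) gives
$$|xF(b)-q|\le\varepsilon_\ell,\qquad|yS(a)-q|\le\varepsilon_\ell.\tag{6}$$
This proves the drift bound and shows that the expected reward is at least $J^{\rm up}-2\varepsilon_\ell$.

Since $x,y\le1$, (6) also gives $J\le J^{\rm up}\le J+\varepsilon_\ell$. An optimal grid pair therefore survives Step 1, and every survivor has $J^{\rm up}\ge J^\circ-\varepsilon_\ell$. The reward bound follows. ∎

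**Lemma 5.2.** *With probability at least $1-\delta/2$, any numbers $e_t$ that satisfy (4) in all ordinary rounds also satisfy*
$$R_T\le12\sum_{t\ \rm ordinary}e_t+\frac{2T}\alpha+O\big(\sqrt{T\log(4/\delta)}\big).$$

*Proof.* Let $N_f$ be the number of forced rounds among the first $T-H$. Each lowers $I_t^2$ by $2H-1\ge H$. An ordinary round raises it by at most $2I_{t-1}(X_t-Y_t)+1$. Since $I_{T-H}^2\ge0$,
$$N_f\le\frac TH+2\sum_{t\ \rm ordinary}\frac{I_{t-1}}H(X_t-Y_t).$$
Apply Azuma's inequality to this sum and to the sum of ordinary rewards. With probability at least $1-\delta/2$, neither deviates unfavorably from its sum of conditional means by more than $s=\sqrt{2T\log(4/\delta)}$.

By (4), we then have $N_f\le T/H+4\sum e_t+2s$. Every non-ordinary round loses at most $2$, so
$$R_T\le2\sqrt T+2H+2N_f+4\sum e_t+s.$$
Finally, use $H\le\lceil\sqrt T\rceil$ and $T/H\le T/\alpha+\sqrt T$. ∎

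**Theorem 5.3.** *Algorithm 2, given only $T,\alpha$ and $\delta$, is $\alpha$-feasible. On every instance, with probability at least $1-\delta$,*
$$R_T\le\widetilde O\Big(\min_{k\ge1}\Psi(k,\sigma_k)\Big)+\frac{2T}\alpha,$$
*where $\widetilde O$ hides a fixed power of $\log(4T/\delta)$.*

*Proof.* Fix $k$ and let $\varepsilon=k^{2/3}T^{-1/2}+(k\sigma_k/T)^{1/3}$. Phases with $\varepsilon_\ell\le\varepsilon$ contribute at most $T\varepsilon$ to $\sum e_t$. By Lemma 5.1, the remaining phases contribute
$$\sum_{\varepsilon_\ell>\varepsilon}\widetilde O\big(\varepsilon_\ell Q(\varepsilon_\ell)\big)=\widetilde O\big(k^{4/3}/\varepsilon+k\sigma_k/\varepsilon^2\big)=\widetilde O(T\varepsilon).$$
Now apply Lemma 5.2. The choice $k=1$, with $\sigma_1\le1/4$, gives the cap $T^{2/3}$. ∎

## 6 Lower Bounds

### 6.1 The Common Construction

In our constructions, every seller is truthful and has valuation $1/4$. Let $\pi(a)=(a-1/4)S(a)$, so that $J^*=\sup_a\pi(a)$. Each purchase costs at least $1/4$, and a feasible algorithm buys as many units as it sells. Hence
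$$\mathbb E[R_T]\ge\mathbb E\sum_{t=1}^T\big(J^*-\pi(A_t)\big),\tag{7}$$
and every summand is nonnegative.

Given an integer $K$ and $\rho\in(0,1]$, define
$$h=\frac{\rho}{4K},\qquad s_i=\frac12-(i-1)h,\qquad a_i=\frac14+\frac1{8s_i}\in\Big[\frac12,\frac34\Big]\qquad(1\le i\le K+1).$$
The *base law* of buyer valuations has mass $1/2$ at $0$, mass $h$ at each of $a_1,\dots,a_K$, and mass $s_{K+1}$ at $a_{K+1}$. It satisfies $S(a_i)=s_i$ and $\pi(a_i)=1/8$.

Set $a_0=1/4$. An ask has *index* $i\in[K]$ if it lies in $(a_{i-1},a_i]$. Let $N_i$ count the asks of index $i$.

**Proposition 6.1.** *Every $\alpha$-feasible algorithm has expected regret $\Omega(\sqrt T+T/\alpha)$ on some truthful instance.*

*Proof.* Let buyers have valuation $3/4$ with probability $1/2\pm\epsilon$ and valuation $1/2$ otherwise, where $\epsilon=1/(8\sqrt T)$. Even with full feedback, the two histories have divergence at most $18T\epsilon^2$, and hence total variation at most $3/8$. Asks at most $1/2$ lose at least $\epsilon/2$ in one instance, and all other asks lose at least $\epsilon/2$ in the other. By (7), the regret is $\Omega(\sqrt T)$.

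For independent valuations uniform on $\{1/10,9/10\}$, [MRS26, Section 6.4] proves expected regret at least $T/(720\alpha)$ whenever $T\ge144\alpha^2$, even with known distributions. Forced quotes do not help on that instance: they produce the same trades as $(0,1/10)$ and $(9/10,1)$ at worse prices. If $T<144\alpha^2$, then $T/\alpha<12\sqrt T$. ∎

### 6.2 The Cost of Dispersion

**Proposition 6.2.** *Suppose $\rho:=\min\{1,k\sigma\}\ge T^{-1/2}$. Every feasible algorithm has expected regret $\Omega(\rho^{1/3}T^{2/3})$ on some instance with $\sigma_k\le\sigma$.*

*Proof.* Take $K=\lceil8(T\rho^2)^{1/3}\rceil$. Instance $0$ has the base law. Instance $i\in\{2,\dots,K\}$ moves the mass at $a_{i-1}$ to $a_i$. In every instance, buyers at $a_{K+1}$ post $1/2$ and all others post $0$.

Consider the curve equal to $0$ below zero, to $1-s_{K+1}$ on $[0,a_{K+1})$, and to $1$ afterwards. It gives $\Delta=0$ at both extreme valuations. Adding $k-1$ equally spaced constants gives $\Delta\le1/k$ for the remaining mass $\rho/4$. Thus $\sigma_k\le\sigma$.

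The feedback in instances $0$ and $i$ differs only at index $i$. There it is one bit, with mean $s_i$ or $s_i+h$, and the divergence is at most $6h^2$. Some $i$ has $\mathbb E_0[N_i]\le2T/K$. For this $i$, the histories have divergence at most $12Th^2/K\le1/8$, and $\mathbb P_0(N_i\le T/2)\ge1/2$.

Pinsker's inequality gives $\mathbb P_i(N_i\le T/2)\ge1/4$. In instance $i$, every ask not of index $i$ loses at least $h/4$. The regret is therefore at least $Th/32=\Omega(\rho^{1/3}T^{2/3})$. ∎

### 6.3 The Cost of Heterogeneity

**Proposition 6.3.** *There is an absolute constant $C$ with the following property. If $T\ge2$ and $\min\{k,T^{1/4}\}\ge C\log^3T$, every feasible algorithm has expected regret $\Omega(\min\{k^{2/3}\sqrt T,T^{2/3}\})$ on some instance with at most $k$ strictly increasing shading rules. This holds even if posted prices are also revealed after trades.*

*Proof.* Let $d$ be the largest perfect cube not exceeding $\min\{k-2,T^{1/4}\}$. Set
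$$g=2d^{1/3},\qquad M=\lceil100\sqrt T/d\rceil\ge d,\qquad K=Mg,\qquad\rho=1.$$
By taking $C$ large, we may assume that $g$ exceeds any fixed multiple of $\log T$, and that $g\ge16$. Divide $[K]$ into $M$ groups of $g$ consecutive indices.

*Step 1: the instances.* Each buyer has a label $z\in[2M]$ and posts $z/(16M)$. There are three kinds of buyers.

- *Low* buyers have total mass $1/2$, a uniform label, and valuation $z/(8M)$.
- *High* buyers have total mass $1/4$, a uniform label, and valuation $3/4+(z-1)/(8M)$.
- Each *cell* $c=(m,j)\in[M]\times[d]$ has mass $1/(4Md)$, label $m+j$, and valuation $a_{\xi_c}$. The parameter $\xi_c$ is an index in group $m$.

For fixed $j$, both the valuation and the label of cell $(m,j)$ increase strictly with $m$. Every choice of $\xi$ therefore gives an instance with $d+2\le k$ strictly increasing rules.

Asks without an index satisfy $\pi\le1/8$. Indeed, a high valuation $3/4+v$ has $\pi=(1/2+v)(1-4v)/4\le1/8$, and asks at most $1/4$ have $\pi\le0$.

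Under the prior $\Pi_0$, the $\xi_c$ are independent and uniform in their groups. Call an index $i$ *eligible* if it is not the first in its group. The prior $\Pi_i$ differs from $\Pi_0$ only for the $d$ cells of that group. It gives probability $1/(2g)$ to $i-1$ and $3/(2g)$ to $i$.

Under $\Pi_i$, the mean of $S(a_{i'})$ is $s_{i'}+(h/2)\mathbb I(i'=i)$. The random part of $S(a_{i'})$ is a sum of $d$ independent terms in $[0,1/(4Md)]$. By Hoeffding's inequality, all $K$ values are within $h/16$ of their means, except with probability
$$2K\exp\big(-d/(128g^2)\big)=2Ke^{-g/1024}\le1/8 .$$
Call such an instance *typical*. A typical instance has $\pi(a_i)\ge1/8+7h/64$, while asks not of index $i$ have $\pi\le1/8+2h/64$. Each of those asks loses at least $h/16$.

*Step 2: a rarely used index.* Let $\mathbb P_0$ and $\mathbb P_i$ be the laws obtained by drawing $\xi$ from the corresponding prior and running the algorithm, with the label revealed in every round. Let $E_i$ be the event that
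$$N_i\le8T/K\qquad\text{and}\qquad\sum_{i'\text{ in the group of }i}N_{i'}\le8T/M .$$
On every history, $E_i$ fails for at most $K/4$ indices. At least $K/2$ indices are eligible. We can therefore fix an eligible $i$ with $\mathbb P_0(E_i)\ge1/2$.

Stop the interaction just before an ask that would violate either quota. The event $E_i$ is determined by the stopped history and the algorithm's random seed. We show that, for each fixed seed, the laws of the stopped history satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le1/8.\tag{8}$$

*Step 3: reduction to one cell.* Given the ask, the probability of an outcome $(z,Y)$ depends on at most one coordinate of $\xi$. That coordinate is the cell with label $z$ in the group of the ask. The likelihood of a history thus factors over cells, so the posterior under $\Pi_0$ is a product measure.

For a cell $c$ in the group of $i$, let $D_c$ be the posterior probability of $\xi_c=i$ minus that of $\xi_c=i-1$. Then $\mathbb E_0[D_c]=0$ and
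$$\frac{d\mathbb P_i}{d\mathbb P_0}=\mathbb E_0\Big[\frac{d\Pi_i}{d\Pi_0}\,\Big|\,\text{history}\Big]=\prod_c\Big(1+\frac{D_c}2\Big).$$
Since $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac14\sum_c\mathbb E_0[D_c^2].\tag{9}$$

Fix $c$ and condition on all other coordinates of $\xi$. Let $p_l$ be the law of the stopped history when $\xi_c=l$, and let $\bar p$ be the average of these $g$ laws. They have a common finite support, and $D_c=(p_i-p_{i-1})/(g\bar p)$. Put $\Lambda=p_i/p_{i-1}$. By convexity of $v\mapsto1/v$, the conditional mean of $D_c^2$ is
$$\frac1{g^2}\sum\frac{(p_i-p_{i-1})^2}{\bar p}\le\frac1{g^2}\max_l\ \mathbb E_{p_{i-1}}\Big[(\Lambda-1)^2\,\frac{p_{i-1}}{p_l}\Big].\tag{10}$$

*Step 4: the contribution of one cell.* Let $u=4\sqrt g$ and $v=|\log\Lambda|$. We have $|\Lambda-1|\le ve^v\le(4/u)e^{uv/2}$. Consequently,
$$(\Lambda-1)^2\le\frac1g\big(\Lambda^u+\Lambda^{-u}\big).\tag{11}$$

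The variable $\Lambda^{\pm u}p_{i-1}/p_l$ is a product, over rounds, of factors $(1+\epsilon_1)^{\pm u}(1+\epsilon_2)^{-1}$. Here $1+\epsilon_1$ and $1+\epsilon_2$ are the one-round likelihood ratios of $\xi_c=i$ and $\xi_c=l$ against $\xi_c=i-1$. Under $p_{i-1}$, they have the following properties.

- Both $\epsilon_1$ and $\epsilon_2$ have conditional mean zero.
- We have $\epsilon_1=0$ unless the ask has index $i$, and $\epsilon_2=0$ unless its index is in the group of $i$.
- Both vanish unless the label is that of $c$, which has probability at most $1/M$.
- Both are at most $2/d$ in absolute value. Indeed, the cell has mass $1/(4Md)$, while low and high buyers give each affected outcome mass at least $1/(8M)$.

Since $g\ge16$, we have $u|\epsilon_1|\le1/4$ and $|\epsilon_2|\le1/4$. A second-order expansion gives
$$(1+\epsilon_1)^{\pm u}(1+\epsilon_2)^{-1}\le1\pm u\epsilon_1-\epsilon_2+9\big(u^2\epsilon_1^2+\epsilon_2^2\big).$$
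The conditional mean of each factor is therefore at most
$$\exp\Big(\frac{36}{Md^2}\big(u^2\,\mathbb I(\text{index }i)+\mathbb I(\text{group of }i)\big)\Big).$$
These exponents are predictable. By the two quotas, their sum is always at most
$$\frac{36}{Md^2}\Big(16g\,\frac{8T}{Mg}+\frac{8T}M\Big)=\frac{4896\,T}{(Md)^2}\le\log2 .$$
Dividing each factor by the bound on its conditional mean makes the product a supermartingale. Hence $\mathbb E_{p_{i-1}}[\Lambda^{\pm u}p_{i-1}/p_l]\le2$.

By (10) and (11), $\mathbb E_0[D_c^2]\le4/g^3$. The right side of (9) is then at most $d/g^3=1/8$, which proves (8).

*Step 5: conclusion.* Pinsker's inequality gives $\mathbb P_i(E_i)\ge1/4$. With probability at least $1/8$, the instance is therefore typical and $N_i\le8T/K\le T/2$. By (7), the regret averaged over $\Pi_i$ is at least
$$\frac18\cdot\frac T2\cdot\frac h{16}=\frac{T}{1024\,Mg}=\Omega\big(d^{2/3}\sqrt T\big).$$
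Since $d=\Theta(\min\{k,T^{1/4}\})$, some instance has the claimed regret. ∎

**Theorem 6.4.** *For all $T\ge2$, $k\ge1$, $\sigma\ge0$ and $\alpha\ge1$, every $\alpha$-feasible algorithm satisfies*
$$\mathbb E[R_T]=\Omega\Big(\frac{\Psi(k,\sigma)}{\log^2T}+\frac T\alpha\Big)$$
*on some instance with $\sigma_k\le\sigma$.*

*Proof.* We have $\Psi(k,\sigma)\le\min\{k,T^{1/4}\}^{2/3}\sqrt T+\min\{1,k\sigma\}^{1/3}T^{2/3}$. Proposition 6.3 handles the first term, since its instances have $\sigma_k=0$. Proposition 6.2 handles the second. If the hypothesis of either proposition fails, the corresponding term is $O(\sqrt T\log^2T)$. Proposition 6.1 covers those cases and the term $T/\alpha$. ∎

## 7 Manipulated Books

So far, posted prices did not react to the maker. Call a book *manipulated* if each posted price may be any randomized function of the past, the current valuations and the current quotes. Valuations remain i.i.d. and still determine the trades.

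### 7.1 Algorithm

Given $1\le R\le T^{2/3}$, let $\gamma=R^{-1/2}$. Run Algorithm 2, but replace every posted price by zero in the phases with $\varepsilon_\ell>\gamma$. The book is then used only to choose among pairs that trades alone have certified.

### 7.2 Theoretical Guarantees

**Theorem 7.1.** *This algorithm is $\alpha$-feasible. With probability at least $1-\delta$, its regret is at most:*

1. *$\widetilde O\big(R+\min_k\Psi(k,\sigma_k)\big)+2T/\alpha$ in the model of Section 1.1;*
2. *$\widetilde O\big(T/\sqrt R\big)+2T/\alpha$ on any manipulated book.*

*Proof.* In the initial phases, the estimator receives i.i.d. samples with $\sigma_1\le1/4$, whatever the book contains. By Lemma 5.1, these phases contribute $\widetilde O(\gamma^{-2})=\widetilde O(R)$ to $\sum e_t$. The first claim follows as in Theorem 5.3.

For the second, let a subscript $0$ denote quantities just after Step 1 of the first phase with $\varepsilon_\ell\le\gamma$. At that point, the intervals are valid, (5) holds with $\gamma$, and every active pair has $J_0^{\rm up}\ge J^\circ-\gamma$. Moreover, $F_0^{\rm low}(b)\ge x_0F_0^{\rm low}(b)\ge q_0-\gamma$, and likewise for asks.

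Later intervals may be wrong, but they are nonempty subsets of these intervals. Hence $q\ge q_0-\gamma$, $x\le x_0$ and $y\le y_0$ from then on. The point $f$ with $xf=q$ lies in the old interval, as does $F(b)$. Thus (6) continues to hold with $\gamma$.

It follows that (4) holds with $e_t=\gamma$ in every later ordinary round. Lemma 5.2 makes no assumption on the book. It gives regret $\widetilde O(R+T\gamma+\sqrt T)+2T/\alpha$, and $T\gamma$ dominates because $R\le T^{2/3}$. ∎

**Theorem 7.2.** *Let $1\le R\le T/256$. If a feasible algorithm has expected regret at most $R$ on every truthful instance, it has expected regret $\Omega(T/\sqrt R)$ on some manipulated book.*

*Proof.* Use Section 6.1 with $\rho=1$ and $K=\lceil16\sqrt R\rceil$. Instance $0$ is truthful and has the base law, except that its top atom moves to $3/4+h/2$. Then $J^*=1/8+h/8$, so each indexed ask loses at least $h/8$. By (7), some $i\in\{2,\dots,K\}$ satisfies
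$$\mathbb E_0[N_i]\le\frac{8R}{h(K-1)}\le64R.$$

Define instance $i$ by two changes. Buyers formerly at $a_{i-1}$ have valuation $a_i$, but still post $a_{i-1}$. In addition, whenever the ask has index $i$, a buyer with valuation zero posts $a_{i-1}$ with probability $2h$.

The feedback differs from instance $0$ only at index $i$. There, mass $h$ moves from the outcome "posted price zero" to the outcome "trade". Both outcomes have probability at least $1/4$ in both instances, so the one-round divergence is at most $8h^2$. The total divergence is at most $512Rh^2\le1/8$.

By Markov's inequality, $\mathbb P_0(N_i\le T/2)\ge1/2$. Hence $\mathbb P_i(N_i\le T/2)\ge1/4$. In instance $i$ we have $\pi(a_i)\ge1/8+h/4$, so every ask not of index $i$ loses at least $h/8$. The regret is at least $Th/64=\Omega(T/\sqrt R)$. ∎

In particular, any feasible algorithm with regret $\widetilde O(\sqrt T)$ on truthful books can be driven to regret $\widetilde\Omega(T^{3/4})$. This is worse than ignoring the book, and only an $O(T^{-1/4})$ fraction of buyers need to misreport.

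## 8 Final Discussion

The order book keeps its value when takers do not disclose their valuations. It is enough that posted prices preserve the order of valuations within a few hidden populations. The two rates of [MRS26] are the endpoints of one scale, and a maker can adapt to the whole scale at a logarithmic cost. Protection against orders that react to her quotes has a polynomial cost.

Our logarithmic factors are larger than those of [MRS26], and we have not optimized them. We also do not recover that paper's refined bound for instances in which optimal trades are rare.

### 8.1 Open Problems

- What is the minimax regret when the shading rule depends smoothly on the current quote?
- Which guarantees survive when takers choose their rules in equilibrium against the learning maker?
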